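# Minimax Rates for Multi-Round Distributed Dimension Reduction with Gaussian Covariates and Weak Heterogeneous Signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study distributed estimation of the sum of distinct local central subspaces when no node can estimate its own. The model has standard normal covariates in $\mathbb R^p$, additive normal errors, finitely many known groups of nodes with smooth links, and local sample sizes above a stated power of $p$. Each node sends $O(p)$ bits in each of a fixed number $r$ of rounds. Firstly, when the local signal-to-noise ratio is of constant order and the total one is of order $p^a$, we determine the minimax rate up to constants for every $r$, every $a\ge1$ and every such family of links. The rate is given by an explicit recursion, and the lower bound holds for arbitrary protocols. Secondly, in the same regime, we give a formula for the critical $a$ above which a bounded number of rounds attains the parametric rate. Finally, we exhibit two groups that together attain this rate, although neither alone can find any direction in any fixed number of rounds.

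## 1 When the Local Signals are Weak

Xu, Zhu and Fan (2022) proposed one-round distributed versions of sliced inverse regression (Li, 1991) and cumulative slicing estimation for heterogeneous data. Their analysis starts from accurate local estimates. Section S1 of their Supplement lets the local central subspaces differ, and estimates their sum from a few $p$-vectors per node. That proposal is supported by simulations.

Collaboration matters most when the local estimates are useless. We ask what messages of this size can then achieve, and how the answer depends on the links and on the number of rounds.

There are $m$ nodes with $n$ observations each, and $N=mn$. The nodes form $G$ known groups of equal size. At a node $j$ in group $g$,
$$Y_{i,j}=\theta f_g(B^{\top}x_{i,j})+\varepsilon_{i,j},\qquad i=1,\dots,n,\tag{1.1}$$
where $B\in\mathbb R^{p\times d}$ has orthonormal columns and $\theta>0$. A link $f_g$ may depend on only some directions of $\mathbb R^d$, so the local central subspaces may differ. The loss is $\mathrm{dist}(\widehat B,B)=\|\widehat B\widehat B^\top-BB^\top\|_F$. Throughout, $z\sim N(0,I_d)$. We impose three conditions.

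**(C1)** The $x_{i,j}\sim N(0,I_p)$ and $\varepsilon_{i,j}\sim N(0,1)$ are all independent.

**(C2)** Each $f_g$ is smooth, and each of its derivatives is bounded by $Ce^{C|z|}$ for some $C$. The matrix $\sum_gE\{\nabla f_g(z)\nabla f_g(z)^\top\}$ is nonsingular.

**(C3)** $N\theta^2\asymp p^a$, $n\theta^2\asymp p^\nu$ and $n\ge p^{2a+2}$, where $a\ge1$ and $0\le\nu<1$.

Nonsingularity in (C2) says that the local central subspaces sum to $\mathrm{span}(B)$. The condition $\nu<1$ says that the local signal is too weak for local estimation. We let $p\to\infty$ with $d$, $G$, the links, $a$, $\nu$ and $r$ fixed, and constants may depend on all of these.

In an *$r$-round protocol*, the nodes simultaneously send at most $C_0p$ bits each in every round, where $C_0$ is any fixed constant. A message may be any randomized function of the node's data and of all messages from earlier rounds. The central node then reports $\widehat B\in\mathbb R^{p\times d}$ with orthonormal columns. Computation is unrestricted.

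Three lines of earlier work are close to ours.

- Zhu, Xu and Zhu (2025) and Li et al. (2026) analyze particular iterative algorithms for distributed dimension reduction. Cai, Chakraborty and Kpotufe (2026) give sharp rates for a shared subspace without a communication constraint.
- Leap exponents describe the difficulty of multi-index models for restricted classes of algorithms (Abbe et al., 2023; Damian et al., 2025; Latourelle-Vigeant and Misiakiewicz, 2026). Dandi et al. (2024) identify the directions learned by a few large gradient steps. Celentano et al. (2020) obtain iteration-by-iteration lower bounds for first-order methods.
- Dudeja and Hsu (2024) prove communication lower bounds for arbitrary protocols in order-$k$ tensor PCA and related problems. With linear memory and a bounded number of passes, their sample-size exponents are $\lfloor k/2\rfloor$ for symmetric tensors and $k-1$ for asymmetric ones. Their bounds involve passes and memory only through their product.

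We obtain matching bounds for each number of rounds, against all protocols, and for all links satisfying (C2). The resulting critical exponent is not a function of the leap, and it need not be a half-integer. The bounds match when $\nu=0$. For $\nu>0$ both remain valid, but they may differ.

## 2 The Minimax Rate with $r$ Rounds

Different directions may be known on different polynomial scales, and we record these scales as follows. A *cost* is a function $w:\mathbb R^d\setminus\{0\}\to[0,\infty)$ such that every set $\{w\le\lambda\}\cup\{0\}$ is a subspace. These subspaces are nested. Hence there is an orthonormal basis $e_1,\dots,e_d$, which we call *adapted*, such that
$$w(u)=\max\{w(e_l):\langle u,e_l\rangle\ne0\}.\tag{2.1}$$
Informally, the central node knows $Be_l$ with squared correlation $p^{-w(e_l)}$.

Let $\Delta$ be the Laplacian. Define $\Gamma w(u)$ as the least $\lambda$ for which $u$ lies in
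$$\mathrm{span}\Big\{E\,\nabla\partial_{u_1}\cdots\partial_{u_k}\Delta^sf_g(z):\ g\le G,\ \ k,s\ge0,\ \ s+\sum_{l=1}^kw(u_l)\le\lambda\Big\}.\tag{2.2}$$
By multilinearity and (2.1), the $u_l$ may be taken from an adapted basis. In those coordinates, (2.2) is spanned by the vectors
$$\mu_{g,s,\kappa}=E\,\nabla\partial^\kappa\Delta^sf_g(z)\quad\text{with}\quad s+\kappa\cdot w\le\lambda,$$
where $\kappa$ is a multi-index and $\kappa\cdot w=\sum_l\kappa_lw(e_l)$. The numbers $s+\kappa\cdot w$ form a discrete set. By (C2) and completeness of the Hermite polynomials, the $\mu_{g,0,\kappa}$ span $\mathbb R^d$. Thus $\Gamma w$ is a well-defined cost and $\Gamma0=0$. By (2.2), $\Gamma$ is monotone.

The recursion is
$$w_0\equiv1-\nu,\qquad w_t=\min\{1-\nu,\ (\Gamma w_{t-1}-a+1)_+\}.\tag{2.3}$$
Monotonicity gives $w_t\le w_{t-1}$. A basis adapted to $\Gamma w_{t-1}$ is also adapted to $w_t$. Put
$$\gamma_r(a,\nu)=\max_u\Gamma w_{r-1}(u),\qquad \delta_r^2(a,\nu)=\min\{1,\ p^{\,1-a+\gamma_r(a,\nu)}\}.$$
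The parametric squared rate is $p/(N\theta^2)\asymp p^{1-a}$. The factor $p^{\gamma_r}$ is the price of having only $r$ rounds.

The following algorithm combines tensor power steps, partial traces (Hopkins et al., 2016; Damian et al., 2023) and randomized rounding (Alistarh et al., 2017). It uses an integer $K$, but not the links themselves. Let $\varphi$ be the $N(0,I_p)$ density.

**Algorithm 1**

1. Split each local sample into $r$ folds of size $\lfloor n/r\rfloor$. Draw a uniformly random $d$-dimensional subspace $\mathcal S_0\subset\mathbb R^p$. Perform Steps 2–4 for $t=1,\dots,r$.

2. The central node announces an orthonormal basis of $\mathcal S_{t-1}$. For all $0\le k,s\le K$ and all $k$-tuples $(h_1,\dots,h_k)$ of basis vectors, each node computes the average $v$ of $Y\psi(x)$ over its $t$th fold, where
$$\psi=(-1)^{k+1}p^{-s/2}\varphi^{-1}\,\nabla\partial_{h_1}\cdots\partial_{h_k}\Delta^s\varphi .$$

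3. For each $v$, let $J\ge0$ be the least integer with $|v|\le2^J(p/n)^{1/2}$. Round the coordinates of $v$ independently and without bias to neighboring multiples of $2^Jn^{-1/2}$. Send $J$ and the rounded vector, or send zero if $J>p$.

4. The central node averages each statistic within each group, and collects the averages as the columns of a matrix $V_t$. It sets $\mathcal S_t=\mathcal S_0+\mathrm{span}(V_t)$.

5. Report the $d$ leading left singular vectors of $V_r$.

A rounded vector is described by an integer vector of length at most $2\sqrt p$, and there are $e^{O(p)}$ of those. The number of statistics is bounded in terms of $d,G,K,r$. Each node therefore sends $O(p)$ bits.

**Theorem 1.** *Assume (C1)–(C3). For every sufficiently large fixed $K$, Algorithm 1 satisfies $\mathrm{dist}(\widehat B,B)=O_P\{\delta_r(a,0)\}$, uniformly in $B$.*

**Theorem 2.** *Assume (C1)–(C3), and let $B$ be uniformly distributed. Every $r$-round protocol satisfies, for large $p$,*
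$$E\{1/\mathrm{dist}(\widehat B,B)\}\le C/\delta_r(a,\nu),\qquad E|\widehat B^\top Be_l|^2\le Cp^{-w_r(e_l)}\quad(l\le d),$$
*where $(e_l)$ is adapted to $\Gamma w_{r-1}$. This holds even if the links, $\theta$ and all covariates are known to every party.*

The first bound gives $\mathrm{pr}\{\mathrm{dist}(\widehat B,B)\le\eta\delta_r\}\le C\eta$ for all $\eta>0$. Therefore, **when $\nu=0$, the minimax rate for $r$-round protocols with $O(p)$-bit messages is $\delta_r(a,0)$.**

Next we describe what some bounded number of rounds can achieve. Define
$$a_*(\nu)=1+\sup_w\ \min_{u:\,w(u)>0}\{\Gamma w(u)-w(u)\},\tag{2.4}$$
where the supremum is over costs $w\not\equiv0$ with $w\le1-\nu$.

For comparison, we recall the leap. For a proper subspace $V\subset\mathbb R^d$, let $L(V)$ be the least $k\ge1$ such that some $E\,\partial_{u_1}\cdots\partial_{u_l}f_g(z)$ is nonzero, with $k$ of the directions in $V^\perp$ and the rest in $V$. Then $L=\max_VL(V)$ is a basis-free form of the leap of Abbe et al. (2023).

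**Theorem 3.** *Assume (C1)–(C3).*

*(a) If $a>a_*(0)$ and $r\ge1+d+d/\{a-a_*(0)\}$, then Algorithm 1 with large $K$ has squared error $O_P(p^{1-a})$.*

*(b) If $a<a_*(\nu)$, then for every fixed $r$ there is a unit vector $e$ such that, for uniform $B$, every $r$-round protocol has $E|\widehat B^\top Be|^2\to0$.*

*(c) $\max(1,L/2)\le a_*(0)\le\max(1,L-1)$.*

We will use one observation repeatedly. If a cost $w\le1-\nu$ satisfies
$$\Gamma w-w\ge a-1\quad\text{wherever }w>0,\tag{2.5}$$
then $w_t\ge w$ for all $t$, by (2.3) and induction.

## 3 Distinct Local Subspaces Revisited

Let $\nu=0$, and let $H_k$ be the $k$th Hermite polynomial.

**Example 1:** Take $f_1=\sin z_1$ and $f_2=\exp z_2$, the two types of link simulated by Xu, Zhu and Fan (2022, Supplement). The vectors $E\nabla f_g(z)$ span $\mathbb R^2$. Hence $\gamma_1=0$, and one round attains the parametric rate.

**Example 2:** Let $k\ge2$. For the single link $H_k(z_1)$,
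$$\Gamma w=\min_{0\le s\le(k-1)/2}\{s+(k-1-2s)w\},$$
which gives $a_*(0)=k/2$. For the single link $z_1\cdots z_k$, the cost $w\equiv1$ has $\Gamma w\equiv k-1$, so $a_*(0)=k-1$. Both links have leap $k$, and both bounds in Theorem 3(c) are attained.

**Example 3:** Take two groups, with local structural dimensions one and two:
$$f_1=H_5(z_1),\qquad f_2=z_1^4-6z_1^2z_2^2+z_2^4 .$$
Since $f_2$ is harmonic, $E\partial^\kappa f_2(z)=\partial^\kappa f_2(0)$. Suppose the coordinate basis is adapted to $w$, with values $\alpha\le\alpha'\le1$. By (2.2), it is also adapted to $\Gamma w$, with values
$$\big(\min(2,3\alpha),\ 2\alpha+\alpha'\big).$$

The constant cost $2/3$ satisfies (2.5) for $a\le7/3$. For $a>7/3$, the first round gives $\alpha=(3-a)_+<(a-1)/2$. Each later round triples the distance from $\alpha$ to $(a-1)/2$ until $\alpha=0$, and one more round gives $\alpha'=0$. Hence
$$a_*(0)=7/3 .$$
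The recursion also shows that consistency with one, two and three rounds is possible exactly when $a$ exceeds $4$, $8/3$ and $29/12$, respectively.

Now let $a=5/2$. For group 1 alone, with $d=1$, the cost $w\equiv1/2$ satisfies (2.5). For group 2 alone, so does $w\equiv1$. By Theorem 2, any estimate that either group produces alone in a fixed number of rounds is asymptotically orthogonal to its central subspace. The two groups together have the following rates.

| Rounds $r$ | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|
| $\gamma_r$ | $3$ | $2$ | $1/2$ | $0$ |
| Minimax squared error | $1$ | $1$ | $p^{-1}$ | $p^{-3/2}$ |

Group 1 produces a vanishing correlation that it cannot amplify. Group 2 cannot produce this correlation, but it can amplify it.

## 4 Some Useful Lemmas

The lemmas in this section prepare for Theorem 2. Bounding the Fisher information of messages and then applying the van Trees inequality is the method of Barnes et al. (2020). Here we must also bound how much the information gathered so far helps the next message.

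Let $B$ be uniform. Write $x^\perp=(I-BB^\top)x$. We use $|\cdot|$ for Euclidean norms of vectors and tensors, and $\|\cdot\|_q$ for the $L^q$ norm under the joint law, with $q\ge2$ even. Constants may depend on $q$, and $p$ is large.

Let $W$ be an observation whose likelihood $\mathcal L(B)$ is positive and continuously differentiable. Its *score* is the $p\times d$ matrix
$$S=(I-BB^\top)\,\partial\log\mathcal L/\partial B .$$
Fix a cost $w\le1$ and an adapted basis, and put $b_l=Be_l$. We say that $W$ is *$w$-controlled* if, for every $q$,
$$\|Se_l\|_q\le Cp^{1-w(e_l)/2}\quad\text{whenever }w(e_l)>0 .$$

**Lemma 1.** *Assume $E|S|<\infty$. Let $\Phi(B,W)\in\mathbb R^p$ be bounded, with a bounded continuous derivative in $b_l$. Put $\mathrm{div}_l\Phi=\mathrm{tr}\{(I-BB^\top)\partial\Phi/\partial b_l\}$. Then*
$$(p-d)E\langle b_l,\Phi\rangle=E\{\mathrm{div}_l\Phi+\langle Se_l,\Phi\rangle\}.$$

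**Proof of Lemma 1:** Given the other columns, $b_l$ is uniform on a unit sphere of dimension $p-d$, with tangent space $\mathrm{span}(B)^\perp$. Apply the divergence theorem on this sphere to $\mathcal L\Phi$. Then integrate over the other columns and over $W$. □

Let $B_0$ collect the columns $b_l$ with $w(e_l)=0$, and let $B_+$ collect the rest. Let $w_*$ be the least positive value of $w$, with $w_*=1$ if there is none. Put $\mathcal X=\mathrm{span}(B_0)^\perp$. For a multi-index $\kappa$ on the columns of $B_+$, write $A[b^\kappa]$ for a symmetric tensor $A$ evaluated at $\kappa_l$ copies of each $b_l$.

**Lemma 2.** *Let $W$ be $w$-controlled. Let $A$ be a symmetric $k$-tensor on $\mathcal X$ with values in a Euclidean space. Assume that $A$ is a function of $(W,B_0)$, that $|A|\le1$, and that $|\kappa|=k$.*

*(i) If $A$ is traceless, then $\|A[b^\kappa]\|_q\le C_kp^{-\kappa\cdot w/2}$.*

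*(ii) For any $A$ and any integer $1\le J\le k/2$, $\|A[b^\kappa]\|_q\le C_Jk^{2J}(\kappa!/k!)^{1/2}p^{-Jw_*/2}$.*

*The constants do not depend on the value space.*

**Proof of Lemma 2:** The case $k=0$ is trivial. Choose $l$ with $\kappa_l\ge1$, and let $1_l$ be the unit multi-index. Put
$$F=A[b^\kappa],\qquad U=A[\,\cdot\,,b^{\kappa-1_l}],\qquad T=\sum_hA[h,h,b^{\kappa-2\cdot1_l}].$$
Here $h$ runs over an orthonormal basis of $\mathrm{span}(B)^\perp$, and $T=0$ if $\kappa_l=1$.

Take $\Phi=|F|^{q-2}U^\top F$, so that $\langle b_l,\Phi\rangle=|F|^q$. The derivative of $F$ in $b_l$ along $h$ is $\kappa_lUh$. Hence
$$\mathrm{div}_l\Phi\le k|T||F|^{q-1}+kq|U|^2|F|^{q-2}.$$
Lemma 1 and Hölder's inequality give
$$(p-d)\|F\|_q^2\le\big(k\|T\|_q+\|Se_l\|_{2q}\|U\|_{2q}\big)\|F\|_q+kq\|U\|_q^2 .$$
Solving this quadratic inequality and using $w\le1$, we obtain
$$\|F\|_q\le2kp^{-1}\|T\|_q+Ckp^{-w(e_l)/2}\|U\|_{2q}.\tag{4.1}$$

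For (i), we use induction on $k$. With one slot moved into the value space, $A$ is a traceless $(k-1)$-tensor of the same norm. So the last term of (4.1) is at most $C_kp^{-\kappa\cdot w/2}$. Tracelessness also gives
$$T=-\sum_{l'}A[b^{\kappa-2\cdot1_l+2\cdot1_{l'}}],$$
where $l'$ runs over the columns of $B_+$. Let $M=\max_{|\kappa|=k}p^{\kappa\cdot w/2}\|A[b^\kappa]\|_q$, which is finite. Since $-1+w(e_l)-w(e_{l'})\le-w_*$, inequality (4.1) yields $M\le2kd\,p^{-w_*}M+C_k$. This proves (i).

For (ii), use $|T|\le p^{1/2}|A[\,\cdot\,,\cdot\,,b^{\kappa-2\cdot1_l}]|$ instead. Then (4.1) gains a factor $Ckp^{-w_*/2}$ while moving one or two slots into the value space. After $J$ steps, a multi-index $\kappa'\le\kappa$ with $|\kappa'|\ge k-2J$ remains. The symmetrization of $b^{\kappa'}$ has norm $(\kappa'!/|\kappa'|!)^{1/2}\le k^J(\kappa!/k!)^{1/2}$. The Cauchy–Schwarz inequality completes the proof. □

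In the next two lemmas, $\phi$ is a fixed smooth function on $\mathbb R^d$ with the growth bounds of (C2), and $\lambda\ge0$ is such that
$$E\,\partial^\kappa\Delta^s\phi(z)=0\quad\text{whenever }s+\kappa\cdot w<\lambda.\tag{4.2}$$

**Lemma 3.** *Let $W$ be $w$-controlled, and assume (4.2). Let $u$ be a function on $\mathbb R^p$, determined by $W$, with $\int u^2\varphi\le1$. Then*
$$\Big\|\int u(x)\,x^\perp\phi(B^\top x)\,\varphi(x)\,dx\Big\|_q\le Cp^{-\lambda/2}.$$

**Proof of Lemma 3:** Write $x=B_0z_0+\tilde x$ with $\tilde x\in\mathcal X$, and put $z_+=B_+^\top x$. Let $\mathcal H_k$ be the Hermite tensors, normalized so that $E\langle A,\mathcal H_k\rangle^2=k!|A|^2$ for symmetric $A$. Expand
$$u=\sum_k\frac{\langle A_k(z_0),\mathcal H_k(\tilde x)\rangle}{\sqrt{k!}},\qquad \phi=\sum_k\frac{\langle\zeta_k(z_0),\mathcal H_k(z_+)\rangle}{k!}.$$
The $A_k$ are determined by $(W,B_0)$, and $\sum_kE_{z_0}|A_k|^2\le1$. The entries of $\zeta_k$ are $\zeta_\kappa=E_{z_+}\partial^\kappa\phi$.

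For $h\perp\mathrm{span}(B)$,
$$\langle h,x\rangle\langle\zeta_k,\mathcal H_k(z_+)\rangle=\langle h\otimes B_+^{\otimes k}\zeta_k,\ \mathcal H_{k+1}(\tilde x)\rangle .$$
Hence the integral in the lemma equals
$$(I-BB^\top)\sum_k\frac{\sqrt{(k+1)!}}{k!}\,E_{z_0}A_{k+1}[\,\cdot\,,B_+^{\otimes k}\zeta_k].\tag{4.3}$$
We regard $A_{k+1}$ as a vector-valued $k$-tensor. Fix an integer $J\ge1$ with $Jw_*\ge\lambda$.

*Terms with $k\ge2J$.* Before projection, the $k$th term is
$$\sqrt{(k+1)!}\sum_{|\kappa|=k}\{E_{z_0}\zeta_\kappa A_{k+1}\}[b^\kappa]/\kappa! .$$
The tensor in braces has norm at most $\|\zeta_\kappa\|_{L^2}$. By Lemma 2(ii), these terms contribute at most
$$Cp^{-\lambda/2}\sum_\kappa(1+|\kappa|)^{2J+1/2}\|\zeta_\kappa\|_{L^2}/\sqrt{\kappa!}.$$
All derivatives of $\phi$ are square integrable, so $\|\zeta_\kappa\|_{L^2}/\sqrt{\kappa!}$ decays faster than any power of $|\kappa|$. The series therefore converges.

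*Terms with $k<2J$.* Use the orthogonal harmonic decomposition
$$A_{k+1}=\sum_{s\le k/2}\mathrm{Sym}(I_{\mathcal X}^{\otimes s}\otimes A^{(s)}),$$
where $A^{(s)}$ is a traceless vector-valued $(k-2s)$-tensor.

We have $|A^{(s)}|\le C_kp^{-s/2}|A_{k+1}|$. To see this, identify a symmetric $k$-tensor $A$ with the polynomial $A[\xi^{\otimes k}]$, of squared norm $k!|A|^2$. Multiplication by $|\xi|^2$ is then adjoint to $\Delta$, and their commutator is $2\dim\mathcal X+4\deg$. So this multiplication increases squared norms by a factor of at least $2\dim\mathcal X\ge p$.

Since $B_+^\top B_+=I$, the $k$th term of (4.3) is, before projection, a finite combination of the vectors
$$\{E_{z_0}\zeta_{s,\kappa}A^{(s)}\}[b^\kappa],\qquad \zeta_{s,\kappa}=E_{z_+}\partial^\kappa\Delta_+^s\phi,\qquad|\kappa|=k-2s.$$
Here $\Delta_+=\Delta-\Delta_0$ is the Laplacian in $z_+$. Expanding $(\Delta-\Delta_0)^s$ shows that each Hermite coefficient of $\zeta_{s,\kappa}$ is a combination of numbers $E\partial^{\kappa+\kappa'}\Delta^{s'}\phi$, with $s'\le s$ and $\kappa'\cdot w=0$. By (4.2), $\zeta_{s,\kappa}=0$ unless $s+\kappa\cdot w\ge\lambda$. Lemma 2(i) bounds each remaining vector by $Cp^{-(s+\kappa\cdot w)/2}\le Cp^{-\lambda/2}$. □

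**Lemma 4.** *Assume (4.2) and $n\ge p^{2a+2}$. Let $W$ be $w$-controlled and contain independent $N(0,I_p)$ vectors $x_1,\dots,x_n$ that are independent of $B$. If $\eta\in\mathbb R^n$ is a function of $W$ with $|\eta|\le1$, then*
$$\Big\|n^{-1/2}\sum_i\eta_i\,x_i^\perp\phi(B^\top x_i)\Big\|_q\le C(p^{-\lambda/2}+p^{-a/2}).$$

**Proof of Lemma 4:** Let $\tilde\phi$ be $\phi$ composed with the projection onto the ball of radius $(\log n)^{2/3}$. Its supremum and Lipschitz constant are at most some $\Lambda=n^{o(1)}$, and $\|(\phi-\tilde\phi)(z)\|_q\le C/n$. By Cauchy–Schwarz, replacing $\phi$ with $\tilde\phi$ changes the quantities in Lemmas 3 and 4 by at most $C\sqrt p/n\le Cp^{-a/2}$.

Let $P_n$ be the empirical law of the $x_i$, and let $P=N(0,I_p)$. Define
$$\tau^2=\sup\big|(P_n-P)\{\langle h,x\rangle\langle h',x\rangle\tilde\phi(B_1^\top x)\tilde\phi(B_2^\top x)\}\big|,$$
where the supremum is over unit vectors $h,h'$ and orthonormal $B_1,B_2$. Each function in braces has sub-exponential norm at most $C\Lambda^2$. It is Lipschitz in its parameters with constant $C\Lambda^2(1+|x|^3)$. A $1/n$-net of the parameters has $\exp(Cp\log n)$ points. Bernstein's inequality on this net gives
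$$\|\tau^2\|_q\le C\Lambda^2(p\log n/n)^{1/2}\le Cp^{-a}.$$

Put $g_B(x)=x^\perp\tilde\phi(B^\top x)$ and $F=n^{-1/2}\sum_i\eta_ig_B(x_i)$. For fixed $x$, define
$$\bar g(x)=E\{|F|^{q-2}\langle F,g_B(x)\rangle\mid W\}.$$
Writing $\bar g^2$ with two conditionally independent copies of $B$ shows that $(P_n-P)\bar g^2\le\tau^2\{E(|F|^{q-1}\mid W)\}^2$. Therefore
$$E(|F|^q\mid W)=n^{-1/2}\sum_i\eta_i\bar g(x_i)\le(P_n\bar g^2)^{1/2}\le(P\bar g^2)^{1/2}+\tau E(|F|^{q-1}\mid W).$$
Let $u=\bar g/(P\bar g^2)^{1/2}$, with $0/0=0$. This function is determined by $W$, and
$$(P\bar g^2)^{1/2}=E\{|F|^{q-2}\langle F,P(ug_B)\rangle\mid W\}.$$
Taking expectations and applying Hölder's inequality gives $\|F\|_q\le\|P(ug_B)\|_q+\|\tau\|_q$. Lemma 3 completes the proof. □

## 5 Proof of Theorem 1

For a cost $w$ with adapted basis $(e_l)$, put
$$Q(w)=\sum_lp^{-w(e_l)}e_le_l^\top .$$
In this section, $w_t$ is the sequence (2.3) with $\nu=0$. Inequalities between random matrices are asserted on events of arbitrarily high fixed probability. The constants $c,C>0$ may depend on that probability, but not on $B$.

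**The messages.** Condition on the earlier rounds, which are independent of the current fold. Gaussian integration by parts gives
$$E\{Y\psi(x)\}=\theta p^{-s/2}B\,E\,\nabla\partial_{B^\top h_1}\cdots\partial_{B^\top h_k}\Delta^sf_g(z).\tag{5.1}$$
For a unit vector $h$, $\langle h,\psi\rangle$ is a Hermite tensor of bounded order contracted with the unit tensor $p^{-s/2}h\otimes h_1\otimes\cdots\otimes h_k\otimes I^{\otimes s}$. Its second moment is therefore bounded, and by hypercontractivity so is its fourth. It follows that $\mathrm{cov}(v)\preceq CI/n$ and $E|v|^2\le C(p/n+\theta^2)\le Cp/n$.

Markov's inequality gives $\mathrm{pr}(J>p)\le C4^{-p}$. Since $m\asymp p^{a-\nu}$, we may analyze the algorithm without the cap on $J$. Rounding is then unbiased, and adds a covariance of at most $E(4^J)I/n\preceq CI/n$. Hence
$$V_t/\theta=B\Theta_t+Z_t,\qquad\|Z_t\|^2\le Cp^{1-a},\qquad\|B^\top Z_t\|^2\le Cp^{-a},\tag{5.2}$$
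where the columns of $\theta B\Theta_t$ are the means (5.1) and $\|\cdot\|$ is the spectral norm.

**The induction.** Let $\widehat Q_t=B^\top P_{\mathcal S_t}B$, where $P_{\mathcal S_t}$ is the orthogonal projection. We show that $\widehat Q_t\succeq cQ(w_t)$. Representing $\mathcal S_0$ as the span of a Gaussian matrix gives $\widehat Q_0\succeq cI/p$, which is the case $t=0$.

Assume the claim for $t-1$. For $u\in\mathbb R^d$, put $\zeta_{g,s,k}=E\nabla^k\partial_u\Delta^sf_g(z)$. Summing over the tuples in Step 2 gives
$$u^\top\Theta_t\Theta_t^\top u=\sum_g\sum_{s,k\le K}p^{-s}\langle\zeta_{g,s,k},\widehat Q_{t-1}^{\otimes k}\zeta_{g,s,k}\rangle\ge c\sum_g\sum_{s,|\kappa|\le K}p^{-s-\kappa\cdot w_{t-1}}\langle u,\mu_{g,s,\kappa}\rangle^2 .$$
Each vector $e$ of a basis adapted to $\Gamma w_{t-1}$ is a fixed finite combination of vectors $\mu_{g,s,\kappa}$ with $s+\kappa\cdot w_{t-1}\le\Gamma w_{t-1}(e)$. Take $K$ large enough to include all of these, for every $t\le r$. Then
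$$\Theta_t\Theta_t^\top\succeq cQ(\Gamma w_{t-1}).\tag{5.3}$$

Put $V=V_t/\theta$ and $D=\Theta_t^\top\Theta_t+p^{1-a}I$. By (5.2), $V^\top V\preceq CD$, so $P_{\mathcal S_t}\succeq cVD^{-1}V^\top$. Again by (5.2),
$$B^\top VD^{-1}V^\top B\succeq\tfrac12\Theta_tD^{-1}\Theta_t^\top-CI/p=\tfrac12\chi(p^{a-1}\Theta_t\Theta_t^\top)-CI/p,$$
where $\chi(M)=M(I+M)^{-1}$ is operator monotone. We also have $\widehat Q_t\succeq\widehat Q_0\succeq cI/p$. A suitable convex combination of these two lower bounds, together with (5.3), gives
$$\widehat Q_t\succeq c\big[\chi\{p^{a-1}Q(\Gamma w_{t-1})\}+I/p\big]\succeq cQ(w_t).$$

**The output.** The matrix $B\Theta_r$ has rank at most $d$, so $\|(I-\widehat B\widehat B^\top)B\Theta_r\|\le2\|Z_r\|$. By (5.3), the $d$th singular value of $\Theta_r$ is at least $cp^{-\gamma_r(a,0)/2}$. Thus $\mathrm{dist}^2(\widehat B,B)\le Cp^{1-a+\gamma_r(a,0)}$. Since the loss is also bounded, the theorem follows. □

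## 6 Proof of Theorem 2

**The score of the transcript.** Let $\Pi_0$ consist of all covariates and all random seeds. It is independent of $B$. Let $\Pi_t$ consist of $\Pi_0$ and the messages of rounds $1,\dots,t$.

Let $Y_j\in\mathbb R^n$ be the response vector at node $j$. Let $R_{j,t}\subset\mathbb R^n$ be the set of its values for which that node would have sent its first $t$ observed messages in reply to the observed history. This set is determined by $\Pi_{t-1}$ and the node's $t$th message.

The likelihood of $\Pi_t$ is $\prod_jP_{B,j}(R_{j,t})$, where $P_{B,j}$ is the normal law of $Y_j$ given $B$ and the covariates. Given $(\Pi_t,B)$, the $Y_j$ are independent, each following $P_{B,j}$ conditioned on $R_{j,t}$. The score of $\Pi_t$ is thus $\sum_jS_{j,t}$, where, for node $j$ in group $g$,
$$S_{j,t}v=\theta\sum_iE(\varepsilon_{i,j}\mid\Pi_t,B)\,x_{i,j}^\perp\,\partial_vf_g(B^\top x_{i,j}).\tag{6.1}$$
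In particular, $S_{j,0}=0$. We prove by induction that, for $1\le t\le r$, all unit $v$ and all $q$,
$$\|S_{j,t}v\|_q^2\le Cn\theta^2p\,\{v^\top Q(\Gamma w_{t-1})v+p^{-a}\}.\tag{6.2}$$

**Summing over nodes.** Suppose that (6.2) holds through round $t$. For $t'\le t$, the increments $S_{j,t'}-S_{j,t'-1}$ are centered and independent over $j$, given $(\Pi_{t'-1},B)$. By the Marcinkiewicz–Zygmund inequality in Hilbert space, every set $\mathcal J$ of nodes satisfies
$$\Big\|\sum_{j\in\mathcal J}S_{j,t}v\Big\|_q^2\le C\sum_{t'\le t}\sum_j\|S_{j,t'}v\|_q^2 .$$
If $w'\ge w$, then $Q(w')\preceq CQ(w)$. Indeed, by (2.1), each basis vector $e'$ adapted to $w'$ is a combination of basis vectors adapted to $w$ whose $w$-cost is at most $w'(e')$. Since $\Gamma w_t$ is nonincreasing in $t$, we obtain
$$\Big\|\sum_{j\in\mathcal J}S_{j,t}v\Big\|_q^2\le Cp^2\{p^{a-1}v^\top Q(\Gamma w_{t-1})v+p^{-1}\}.\tag{6.3}$$
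If $v$ belongs to a basis adapted to $\Gamma w_{t-1}$ and $w_t(v)>0$, the right side is at most $Cp^{2-w_t(v)}$. In particular, $\Pi_t$ is $w_t$-controlled.

**The induction step.** Assume (6.2) through round $t-1$, and fix $j$. The conditional mean in (6.1) depends on $B$, so Lemma 4 does not apply to it directly. We remove this dependence by splitting the noise.

Write the node's error vector as $\varepsilon'+\varepsilon''$, with independent $N(0,I_n/2)$ summands, and put $\widetilde Y=Y_j-\varepsilon''$. Define
$$W=(\Pi_{t-1},\widetilde Y,Y_j),\qquad\eta=E(\varepsilon''\mid\Pi_t,\widetilde Y,B).$$
We need three facts.

First, $\eta$ is the mean of $N(0,I_n/2)$ conditioned on the set $R_{j,t}-\widetilde Y$. It is therefore a function of $W$ alone.

Second, $\|\eta\|_q\le C\sqrt p$. To see this, let $e^{-\beta}$ be the $N(0,I_n/2)$ measure of that set. Jensen's inequality, applied to $\exp(2\langle\eta,\varepsilon''\rangle)$, gives $e^{2|\eta|^2}\le e^{\beta+|\eta|^2}$. Hence $|\eta|^2\le\beta$. By telescoping, $\beta$ is the sum over $t'\le t$ of minus the log probability of the node's $t'$th message given $(\Pi_{t'-1},\widetilde Y,B)$. Each message takes $e^{O(p)}$ values, so each summand exceeds $Cp+y$ with probability at most $e^{-y}$. Thus $\|\beta\|_q\le Cp$.

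Third, $W$ is $w_{t-1}$-controlled. Up to a factor free of $B$, its likelihood is the normal density of $\widetilde Y$ times $\prod_{j'\ne j}P_{B,j'}(R_{j',t-1})$. Its score is
$$2\theta\sum_i\varepsilon_i'\,x_{i,j}^\perp\nabla f_g(B^\top x_{i,j})^\top+\sum_{j'\ne j}S_{j',t-1}.$$
The first term has $L^q$ norm at most $C(n\theta^2p)^{1/2}\le Cp^{1-(1-\nu)/2}$, which suffices because $w_{t-1}\le1-\nu$. The second term vanishes if $t=1$, and is covered by (6.3) otherwise.

The transcript depends on $\varepsilon'$ and $\varepsilon''$ only through their sum. By symmetry,
$$E(\varepsilon'+\varepsilon''\mid\Pi_t,B)=2E(\eta\mid\Pi_t,B).$$
Substituting in (6.1) and applying Jensen's inequality gives
$$\|S_{j,t}v\|_q\le2\theta\Big\|\sum_i\eta_i\,x_{i,j}^\perp\,\partial_vf_g(B^\top x_{i,j})\Big\|_q .$$

Let $v$ belong to a basis adapted to $\Gamma w_{t-1}$, and put $\lambda=\Gamma w_{t-1}(v)$. By (2.1), $v$ is orthogonal to every $\mu_{g,s,\kappa}$ with $s+\kappa\cdot w_{t-1}<\lambda$. This is exactly (4.2) for $\phi=\partial_vf_g$. Hölder's inequality and Lemma 4, applied to $\eta/|\eta|$, now yield
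$$\|S_{j,t}v\|_q\le C\theta(np)^{1/2}(p^{-\lambda/2}+p^{-a/2}).$$
Expanding a general $v$ in this basis proves (6.2).

**From scores to errors.** Let $(e_l)$ be adapted to $\Gamma w_{r-1}$. The second bound of the theorem is trivial if $w_r(e_l)=0$. Otherwise it follows from Lemma 2(i) with $k=1$ and $W=\Pi_r$, applied to each column of $\widehat B$ projected onto $\mathcal X$.

For the first bound, choose $l$ with $\Gamma w_{r-1}(e_l)=\gamma_r(a,\nu)$. By (6.3), the score $S$ of $\Pi_r$ satisfies $E|Se_l|\le Cp/\delta_r(a,\nu)$. For $\sigma>0$, put
$$M=I-\widehat B\widehat B^\top,\qquad D=(|Mb_l|^2+\sigma^2)^{1/2},\qquad\Phi=Mb_l/D .$$
Then $|\Phi|\le1$, and
$$\mathrm{div}_l\Phi\ge\big[\mathrm{tr}\{(I-BB^\top)M\}-1\big]/D\ge(p-2d-1)/D .$$
Lemma 1 gives $(p-2d-1)E(1/D)\le p+E|Se_l|$. Let $\sigma\downarrow0$, and use $|Mb_l|\le\mathrm{dist}(\widehat B,B)$. □

## 7 Proof of Theorem 3

(a) Run (2.3) with $\nu=0$, and put $\eta=a-a_*(0)$. If $w_t\not\equiv0$, then (2.4) provides a vector $u$ with
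$$w_t(u)>0,\qquad w_{t+1}(u)\le\{w_t(u)-\eta\}_+ .$$
If $w_{t+1}(u)=0$, the zero-cost subspace grows. This can happen at most $d$ times. Otherwise, the subspace $\{w_{t+1}\le\lambda\}$ strictly contains $\{w_t\le\lambda\}$ for all $\lambda$ in a subinterval of $[0,1]$ of length $\eta$. The quantity
$$\int_0^1\mathrm{codim}\{w_t\le\lambda\}\,d\lambda\in[0,d]$$
never increases, and in this case it falls by at least $\eta$.

Hence $w_t\equiv0$ for $t\ge d+d/\eta$. Since $\Gamma0=0$, we have $\gamma_r(a,0)=0$, and Theorem 1 applies.

(b) Some nonzero cost $w\le1-\nu$ satisfies (2.5). Then $w_r\ge w$, so $w_r(e_l)>0$ for some adapted basis vector. Apply the second bound of Theorem 2.

(c) For the upper bound, take a nonzero cost $w\le1$, and let $V$ be its zero-cost subspace. In an adapted basis, some $E\partial^\kappa f_g(z)\ne0$ involves between $1$ and $L$ derivatives along vectors of positive cost. Let $e_l$ be the most costly of these vectors, and put $u=\mu_{g,0,\kappa-1_l}$. Then
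$$w(u)\ge w(e_l)>0,\qquad\Gamma w(u)\le(L-1)w(e_l).$$
Thus $\Gamma w(u)-w(u)\le\max(0,L-2)$, and $a_*(0)\le\max(1,L-1)$.

For the lower bound, constant costs tending to zero give $a_*(0)\ge1$. Next choose $V$ with $L(V)=L$, and let $w$ equal $0$ on $V$ and $1/2$ elsewhere. Suppose that $\mu_{g,s,\kappa}\notin V$ and that $\kappa$ has $k$ derivatives in $V^\perp$. Expanding $\Delta^s$ shows that $1+k+2s\ge L$, so $s+\kappa\cdot w\ge(L-1)/2$. Hence $\Gamma w-w\ge L/2-1$ outside $V$, and $a_*(0)\ge L/2$. □
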